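\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\kmed}{\textsc{$k$-Median}\xspace}
\newcommand{\kmeans}{\textsc{$k$-Means}\xspace}
\newcommand{\kmedwo}{\textsc{$k$-MedianOut}\xspace}

\title{Clustering with Outliers by Farthest-First Traversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clustering with outliers, one may discard $m$ of the input points before
serving the rest with $k$ centers. Agrawal, Inamdar, Saurabh and Xue proved
that a $\beta$-approximation for \kmed yields a
$(\beta+\epsilon)$-approximation for \kmed with outliers, with a factor
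$(\frac{k+m}{\epsilon})^{O(m)}\cdot n^{O(1)}$ in the running time. We give a
short proof of this theorem from the triangle inequality. Farthest-first
traversal splits the points into $k+O(m/\epsilon)$ cells, and it suffices to
guess how many points to discard from each cell. The reduction is
deterministic, needs no initial approximate solution, and produces
$(O(\frac km+\frac1\epsilon))^m$ outlier-free instances. The argument extends
to \kmeans and to matroid, color and capacity constraints.
\end{abstract}

\section{Introduction}

Center-based clustering summarizes a set $X$ of points in a metric space by a
set $C$ of at most $k$ centers. In \kmed, the quality of the summary is
measured by
\[ \cost(X,C) := \sum_{x\in X}\min_{c\in C} d(x,c), \]
and in \kmeans the distances are squared. A few stray points can dominate
either sum. This motivates the problem \kmedwo~\cite{CKMN}, in which a solution
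also names a set $Y$ of $m$ \emph{outliers} and pays only
$\cost(X\setminus Y,C)$.

Once $Y$ is fixed, what remains is ordinary \kmed. Trying every $Y$ therefore
transfers any approximation ratio from \kmed to \kmedwo, but takes $n^{O(m)}$
trials on an instance of size $n$. The main theorem of Agrawal, Inamdar, Saurabh
and Xue~\cite[Theorem~1]{AISX} says that
$(\frac{k+m}{\epsilon})^{O(m)}\cdot n^{O(1)}$ instances of \kmed suffice if the
ratio may grow by $\epsilon$. The reduction is thus fixed-parameter tractable
(FPT) in $k$, $m$ and $1/\epsilon$.

\paragraph{Our Results.}
We give a simpler, self-contained proof of that theorem. The statement we obtain
(Theorem~\ref{thm:main}) is slightly stronger than the original.
\begin{itemize}
\item The reduction is deterministic.
\item The hypothesis that $(k+m)$-\textsc{Median} has a polynomial-time
constant-factor approximation is not needed, and no such algorithm is used.
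\item There are only $(O(\frac km+\frac1\epsilon))^m$ outlier-free instances,
each obtained from the input by deleting $m$ points. A bound of the form
$(\frac km+\frac1\epsilon)^{O(m)}$ was previously obtained by
sampling~\cite{ZPL}.
\end{itemize}
Section~\ref{sec:extensions} recovers the reductions of~\cite{AISX} for \kmeans,
\textsc{Matroid Median} and \textsc{Colorful $k$-Median}.

\paragraph{Our Techniques.}
Pick $k+m+t$ input points, each as far as possible from the earlier ones, and
group the input by nearest picked point. If these cells have radius $r$, then
the picked points are pairwise at least $r$ apart. A solution can discard $m$ of
them and put a center close to $k$ others, but it pays at least $r/2$ for each
of the remaining $t$. Hence $r\le 2\,\opt/t$. Discarding the wrong points, but
the right \emph{number} from each cell, costs at most $2rm\le(4m/t)\,\opt$
extra. So we take $t=\Theta(m/\epsilon)$ and guess these numbers.

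\paragraph{Related Work.}
The proof in~\cite{AISX} starts from an approximate solution for
$(k+m)$-\textsc{Median}, cuts its clusters into rings, and replaces each ring by
a weighted random sample. It needs a concentration bound that survives the
removal of outliers, and a union bound over all sets of centers. Dabas, Gupta
and Inamdar~\cite{DGI} adapt this method to capacities and fairness.

The closest earlier proof is that of Jaiswal and Kumar~\cite{JK}, which builds
on~\cite{BGJK} and also covers constrained clustering. It too starts from an
approximate solution with $k+m$ centers, and it splits the optimal outliers into
those far from these centers and those near them. The far ones are caught by
distance-proportional sampling. For the near ones, it guesses a count at each
center, selects substitutes by a minimum-cost $b$-matching, and repairs the
resulting bijection along paths and cycles. The idea of guessing counts and
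trading outliers for nearby substitutes appears there, and we keep it. We
dispense with the initial solution, the two kinds of outliers, the sampling, the
matching computation and the repair. The later reduction of Zhang et
al.~\cite{ZPL} is again based on sampling; our comparison with it is limited to
the method and bound stated in its abstract.

Farthest-first traversal and its packing property are due to
Gonzalez~\cite{Gon}. Ceccarello, Pietracaprina and Pucci~\cite{CPP} run it for
$k+m$ or more steps to summarize instances of $k$-\textsc{Center} with outliers.
Partitions into few parts of diameter $O(\epsilon\,\opt/m)$ appear in the robust
coresets of Jiang and Lou~\cite{JL}, whose offline construction derives them
from an approximate solution. Our contribution is the observation that the
traversal alone reaches this diameter, with no knowledge of $\opt$, and that the
whole reduction follows from this.

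In polynomial time, constant ratios for \kmedwo are given
in~\cite{Chen,KLS,GMZ}, and a recent preprint~\cite{Jiang} gives the ratio
$9+\epsilon$ for \kmeans with outliers. We use none of these results.

\section{Preliminaries}

\paragraph{Basic notions.}
All points lie in a metric space with distance function $d$; distinct points may
be co-located. For a point $x$ and a non-empty finite set $S$, write
$d(x,S):=\min_{p\in S}d(x,p)$. The triangle inequality gives
$d(x,S)\le d(x,y)+d(y,S)$ for all points $x,y$.

\paragraph{The $k$-median problem.}
An instance $(X,F,k)$ consists of a finite set $X$ of \emph{clients}, a finite
non-empty set $F$ of \emph{facilities}, and an integer $k\ge1$. Its size is
$n=|X\cup F|$. We seek a set $C\subseteq F$ of \emph{centers}, with
$1\le|C|\le k$, that minimizes $\cost(X,C)=\sum_{x\in X}d(x,C)$. A running time
$T(n,k)$ is a bound for all instances of size at most $n$.

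\paragraph{$k$-median with outliers.}
An instance $(X,F,k,m)$ also specifies an integer $m$. A \emph{solution} is a
pair $(Y,C)$, where $Y\subseteq X$ has size $m$ and $C$ is as above. Its cost is
$\cost(X\setminus Y,C)$, and $\opt$ is the least cost of a solution. Allowing
$|Y|\le m$ gives the same optimum, since discarding a client never increases the
cost. The case $m=0$ is \kmed and the case $m\ge|X|$ is trivial, so we assume
$1\le m<|X|$.

\section{$k$-Median with Outliers}\label{sec:main}

The following statement contains Theorem~1 of~\cite{AISX}.

\begin{theorem}\label{thm:main}
Let $\beta\ge1$ be a constant, and let $\cA$ be a $\beta$-approximation
algorithm for \kmed with running time $T(n,k)$. For every $\epsilon\in(0,1]$,
\kmedwo has a $(\beta+\epsilon)$-approximation algorithm with running time
$q\cdot T(n,k)\cdot n^{O(1)}$, where
\[
q=\left(e\Big(\frac km+\frac{4\beta}{\epsilon}+2\Big)\right)^{m}
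 \le\Big(\frac{k+m}{\epsilon}\Big)^{O(m)}.
\]
This algorithm is deterministic if $\cA$ is.
\end{theorem}

Cohen-Addad et al.~\cite{CGKLL} approximate \kmed within $1+\frac2e+\epsilon$ in
time $(k/\epsilon)^{O(k)}\cdot n^{O(1)}$. Taking their algorithm as $\cA$, with
$\epsilon/2$ in both results, gives the following.

\begin{corollary}
\kmedwo can be approximated within $1+\frac2e+\epsilon$ in time
$(O(\frac km+\frac1\epsilon))^m\cdot(\frac k\epsilon)^{O(k)}\cdot n^{O(1)}$.
\end{corollary}

We turn to the proof of Theorem~\ref{thm:main}. Given an instance $(X,F,k,m)$,
put
\[ t:=\lceil 4\beta m/\epsilon\rceil
   \qquad\text{and}\qquad s:=\min\{k+m+t,\ |X|\}. \]
The algorithm has three steps.
\begin{enumerate}
\item Pick any client $p_1$. For $j=2,\dots,s$, let $p_j$ be a client not yet
picked that is farthest from $\{p_1,\dots,p_{j-1}\}$. Let
$P:=\{p_1,\dots,p_s\}$.
\item Partition $X$ into \emph{cells} $X_1,\dots,X_s$ by putting each client in
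the cell of its nearest point of $P$, with ties broken arbitrarily.
\item For every integer vector $(m_1,\dots,m_s)$ with $0\le m_i\le|X_i|$ and
$\sum_i m_i=m$, form one set $Y$ by taking any $m_i$ clients from each $X_i$,
and run $\cA$ on $(X\setminus Y,F,k)$ to obtain $C$. Return the cheapest of
these solutions $(Y,C)$.
\end{enumerate}

Fix an optimal solution $(Y^*,C^*)$, and let $r:=\max_{x\in X}d(x,P)$. Two
clients in the same cell are at distance at most $2r$. The first lemma shows
that this distance is small.

\begin{lemma}\label{lem:radius}
If $r>0$, then at least $t$ clients of $X\setminus Y^*$ are at distance at least
$r/2$ from $C^*$. Consequently, $r\le 2\,\opt/t$ in all cases.
\end{lemma}
\begin{proof}
Let $x$ be a client with $d(x,P)=r>0$. Then $x\notin P$, so $|P|=k+m+t$. For
each $j\ge2$, the client $x$ was available when $p_j$ was picked, and was at
distance at least $r$ from $\{p_1,\dots,p_{j-1}\}$. Hence $d(p_i,p_j)\ge r$ for
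all $i<j$. By the triangle inequality, no center is at distance less than $r/2$
from two points of $P$. So at most $k$ points of $P$ are at distance less than
$r/2$ from $C^*$. At most $m$ points of $P$ lie in $Y^*$. This leaves at least
$t$ points, each contributing at least $r/2$ to $\opt$.
\end{proof}

The second lemma shows that it matters little which clients of a cell are
discarded.

\begin{lemma}\label{lem:swap}
If $Y\subseteq X$ satisfies $|Y\cap X_i|=|Y^*\cap X_i|$ for all $i$, then
$\cost(X\setminus Y,C^*)\le\opt+2rm$.
\end{lemma}
\begin{proof}
Each cell contains equally many clients of $Y^*\setminus Y$ and of
$Y\setminus Y^*$. So there is a bijection
$\pi\colon Y^*\setminus Y\to Y\setminus Y^*$ that maps every client into its own
cell. Then
\[
\cost(X\setminus Y,C^*)-\opt
=\sum_{y\in Y^*\setminus Y}\big(d(y,C^*)-d(\pi(y),C^*)\big)
\le\sum_{y\in Y^*\setminus Y}d(y,\pi(y))\le 2rm. \qedhere
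\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step~3 tries the vector given by $m_i=|Y^*\cap X_i|$. Let $(Y,C)$ be the
solution found for it. The set $C^*$ is feasible for $(X\setminus Y,F,k)$, so
the guarantee of $\cA$, Lemma~\ref{lem:swap} and Lemma~\ref{lem:radius} give
\[
\cost(X\setminus Y,C)\le\beta\,\cost(X\setminus Y,C^*)
\le\beta(\opt+2rm)\le\beta\Big(1+\frac{4m}{t}\Big)\opt
\le(\beta+\epsilon)\,\opt .
\]
If $\cA$ is randomized, only this one call has to succeed. Repeating each call
$O(\log n)$ times turns a constant success probability into $1-1/n$.

The number of vectors of $s$ non-negative integers with sum $m$ is
\[
\binom{s+m-1}{m}\le\left(\frac{e\,(k+2m+t-1)}{m}\right)^m\le q ,
\]
because $t-1\le4\beta m/\epsilon$. Steps~1 and~2 take polynomial time, and
Step~3 takes polynomial time per vector outside the calls to $\cA$.
\end{proof}

\section{Extensions}\label{sec:extensions}

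\subsection{$k$-Means with Outliers}

In $(k,z)$-\textsc{Clustering}, a client pays the $z$-th power of its distance
to the centers, for a fixed real $z\ge1$. The case $z=2$ is \kmeans. The same
algorithm works with $t=\Theta(m/\epsilon^z)$, and the analysis uses Minkowski's
inequality in place of the sum in Lemma~\ref{lem:swap}. Appendix~\ref{app:kz}
contains the statement and the calculation.

\subsection{Matroid Median with Outliers}

Here $C$ must be independent in a given matroid of rank $k$ on $F$. The sets $Y$
are built without looking at $F$, and the only property of $C^*$ used in the two
lemmas is $|C^*|\le k$. Deleting clients does not affect the independence of
$C^*$. Therefore, if $\cA$ is a $\beta$-approximation for \textsc{Matroid
Median}, the proof of Theorem~\ref{thm:main} gives, without change, a
$(\beta+\epsilon)$-approximation for its outlier version from at most $q$
outlier-free instances.

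\subsection{Colorful $k$-Median}

Here every client has one of $\ell$ colors, and up to $b_j$ clients of color $j$
may be discarded. We may assume that color $j$ has at least $b_j$ clients and
that exactly $b_j$ of them are discarded. Put $m:=\sum_j b_j$.

In Step~3, guess how many clients of \emph{each color} to discard from each
cell, with total $b_j$ for color $j$. There are at most
$\prod_j s^{b_j}=s^m\le(\frac{k+m}{\epsilon})^{O(m)}$ guesses, and each
resulting set $Y$ respects the budgets. Lemma~\ref{lem:radius} applies because
$|Y^*|=m$, and Lemma~\ref{lem:swap} applies to the guess that agrees with $Y^*$.
So a $\beta$-approximation for ordinary \kmed yields a
$(\beta+\epsilon)$-approximation for \textsc{Colorful $k$-Median}.

\subsection{Combinations and Capacities}

The three modifications concern separate parts of the algorithm: the value of
$t$, the algorithm $\cA$, and the guesses. They can thus be made together.

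The proof also allows capacities on the facilities, as in~\cite{DGI,JK},
provided that $\cA$ solves the capacitated problem. A solution now assigns each
retained client to a center. Such a client pays at least its distance to the
nearest center, so Lemma~\ref{lem:radius} holds. In Lemma~\ref{lem:swap}, assign
each $y\in Y^*\setminus Y$ to the center that serves $\pi(y)$ in the optimum.
The load of every center is unchanged, and the cost grows by at most $2r$ for
each such $y$.

\section{Concluding Remarks}

One farthest-first traversal of the clients gives a short list of outlier sets,
and for every choice of $F$ some set in the list is near-optimal. Any list with
this property may need $\binom{k+m}{m}\ge(1+\frac km)^m$ members. Indeed, let
$X$ consist of $k+m$ points at pairwise distance $1$, and let $F$ be any $k$ of
them; then $X\setminus F$ is the only outlier set of cost zero. Agrawal et
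al.~\cite{AISX} ask whether the ratio for \kmed can be matched in time FPT in
$k$ and $1/\epsilon$ alone. We do not address that question here.

\appendix

\section{$(k,z)$-Clustering with Outliers}\label{app:kz}

In this appendix, $\cost(X,C):=\sum_{x\in X}d(x,C)^z$, and $\opt$ and
$(Y^*,C^*)$ refer to this objective. The next statement contains Theorem~2
of~\cite{AISX}.

\begin{theorem}
Let $z,\beta\ge1$ be constants, and let $\cA$ be a $\beta$-approximation
algorithm for $(k,z)$-\textsc{Clustering} with running time $T(n,k)$. For every
$\epsilon\in(0,1]$, the version with $m$ outliers has a
$(\beta+\epsilon)$-approximation algorithm with running time
$(O(\frac km+\epsilon^{-z}))^m\cdot T(n,k)\cdot n^{O(1)}$.
\end{theorem}
\begin{proof}
Let $\delta:=\epsilon/(2z\beta)$, and run the algorithm of
Section~\ref{sec:main} with $t:=\lceil m(4/\delta)^z\rceil$. As before, the
number of vectors is at most $\big(e(\frac km+(4/\delta)^z+2)\big)^m$, which
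gives the running time.

The first assertion of Lemma~\ref{lem:radius} does not depend on the objective,
and now yields $t(r/2)^z\le\opt$. Let $Y$ be the set formed for the vector
$m_i=|Y^*\cap X_i|$. Extend the map $\pi$ from the proof of
Lemma~\ref{lem:swap} by the identity to a bijection
$X\setminus Y\to X\setminus Y^*$. It moves at most $m$ clients, each by at most
$2r$. Since $d(x,C^*)\le d(\pi(x),C^*)+d(x,\pi(x))$, Minkowski's inequality
(the triangle inequality for the $\ell_z$ norm) gives
\[
\cost(X\setminus Y,C^*)^{1/z}\le\opt^{1/z}+2r\,m^{1/z}
\le\big(1+4(m/t)^{1/z}\big)\opt^{1/z}\le(1+\delta)\,\opt^{1/z}.
\]
As $z\delta\le\frac12$, we have
$(1+\delta)^z\le e^{z\delta}\le1+2z\delta=1+\epsilon/\beta$. Hence the solution
that $\cA$ finds for $X\setminus Y$ costs at most $(\beta+\epsilon)\,\opt$.
\end{proof}

\end{document}
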